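# Two Models Suffice: Exact Communication Thresholds for Distributed Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a non-convex constraint must be relaxed before its global optimum can be matched at the communication cost of distributed Newton-type methods. For an arbitrary constraint set, we give a Newton-type iteration that either approaches the optimal value at a linear rate or produces two iterates whose midpoint is at least as good as the optimum. For least squares, the rate involves no condition number and no model is assumed to be correct.

For sparsity and rank constraints we find the exact threshold. In dimension $p$, the best $k$-sparse fit can be matched to relative error $\epsilon$ by a $(2k-1)$-sparse vector with $O(p\log(1/\epsilon))$ numbers per machine. With $2k-2$ non-zero entries, every interactive protocol needs $\Omega(p/\epsilon^2)$ bits in total in the high-dimensional regime, even on i.i.d. Gaussian data. For matrices of rank $r$, the threshold is exactly $2r$.

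## 1 Introduction

Many high-dimensional learning tasks are empirical risk minimization (ERM) problems over a non-convex set $W\subseteq\mathbb R^p$. When $N=mn$ samples are split over $m$ machines, the problem reads

$$F^*=\min_{w\in W}F(w),\qquad F=\frac1m\sum_{j=1}^mF_j,\qquad F_j(w)=\frac1n\sum_{i=1}^nf(w;x_{ji},y_{ji}).\tag{1}$$

Our main example is $\ell_0$-ERM, where $W=\{w:\|w\|_0\le k\}$. The second is the set of $d\times d$ matrices of rank at most $r$, with $p=d^2$. Machine 1 acts as the master. We ask how much communication is needed to find a small model whose objective value matches $F^*$.

### 1.1 Related work and motivation

**Hard thresholding.** If $F$ has restricted condition number $\kappa$, iterative hard thresholding matches the best $k$-sparse value with $O(\kappa^2k)$ non-zero entries (Jain et al., 2014). Axiotis & Sviridenko (2021) reduced this to $O(\kappa k)$. Under a small-set expansion hypothesis, the exponent of $\kappa$ cannot be lowered in polynomial time (Lin et al., 2026). When these methods are distributed by averaging gradients, both the model size and the number of rounds grow with $\kappa$.

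**Distributed Newton-type methods.** DANE (Shamir et al., 2014) combines a global gradient with local curvature. Its contraction factor improves as the local objectives become more alike. Wang et al. (2017) and Jordan et al. (2019) adapted it to $\ell_1$ penalties.

Our starting point is the DINPS method of Liu et al. (2019), which carries the idea to $\ell_0$-ERM. Under $\mu$-restricted strong convexity, DINPS comes within distance $O(\sqrt k\|\nabla F(\bar w)\|_\infty/\mu)$ of a sparse target $\bar w$. This is informative when some sparse vector is nearly stationary. When the best predictor is dense, as in model pruning, the error term does not vanish even with infinite data.

**Sketching.** Sparse least squares with an arbitrary design can be solved to relative error $\epsilon$ from an oblivious sketch with $\Theta(k\log(p/k)/\epsilon^2)$ rows (Mai et al., 2023). Each row costs $p$ numbers to send. Iterative Hessian sketching achieves a $\log(1/\epsilon)$ dependence for convex constraints (Pilanci & Wainwright, 2016).

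**Motivation.** Liu et al. (2019) asked whether the communication efficiency of Newton-type methods survives a non-convex constraint. For problem (1) itself, the results above pay with an error floor, a model larger by a factor $\kappa$, or communication polynomial in $1/\epsilon$. We identify the price that is actually necessary.

### 1.2 Overview of our approach and contribution

We treat communication as the scarce resource and allow the master to solve local non-convex problems. For least squares with enough local samples, our results are as follows.

| Constraint | $O(\log(1/\epsilon))$ rounds of $O(p)$ numbers per machine suffice | Total communication must grow as $1/\epsilon^2$ |
|---|---|---|
| any set $W$ | midpoint of two points of $W$ | one point of $W$, in general |
| sparsity $k\ge2$ | output sparsity $2k-1$ | output sparsity $2k-2$ |
| rank $r$ | output rank $2r$ | output rank $2r-1$ |

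The upper bounds are deterministic and cover general losses under a similarity condition. The first needs one change to the DINPS subproblem: the proximal term becomes slightly negative. The local model then lies below $F$ on all of $W$, so its minimum certifies a lower bound on $F^*$. Saving one more feature takes a different method, which expands $F$ around many points at once for the cost of about three gradients.

The lower bounds hold for all randomized protocols, with any number of rounds and unlimited computation. For example, take $2\le k\le p^{1/20}$, $n=m=p^{1/4}$ and $\epsilon=1/N$. With $2k-1$ features, $O(p\log^2p)$ bits per machine suffice. *With one feature fewer, $\Omega(p^{6/5}/\log p)$ bits per machine are necessary.*

### 1.3 Notation and organization

**Notation.** We write $D_f(v,w)=f(v)-f(w)-\langle\nabla f(w),v-w\rangle$ and $h=\log_2(2p)$. The symbol $\|\cdot\|$ denotes a seminorm known to the master, and $\|\cdot\|_2$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive absolute constants whose values may change.

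For least squares, $f(w;x,y)=\frac12(y-\langle x,w\rangle)^2$, the population risk is $R(w)=\mathbb Ef(w;x,y)$, and $R^*=\min_WR$. Minima are assumed to be attained; for sparse least squares this is automatic.

**Organization.** Section 2 presents the methods and Section 3 analyzes them. Section 4 gives the lower bounds and the thresholds. Sections 5 and 6 discuss further literature and conclude. All proofs are in the appendices.

## 2 The Midpoint Pursuit Methods

The master holds a surrogate $\phi$ for $F$, normally $\phi=F_1$. The parameters $\mu,\delta>0$ measure curvature and surrogate error, and are specified in Definition 1.

*Optimistic local step.* Algorithm 1 applies to any constraint. As in DINPS, the local solver may be inexact: it returns a point of $W$ that competes with a possibly smaller set $\bar W\subseteq W$.

> **Algorithm 1: Midpoint Newton pursuit**
>
> **Input:** $\bar W\subseteq W$, a point $w_0\in W$, and a tolerance $\epsilon_0\ge0$.
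>
> **For** $t=1,\dots,T$:
>
> 1. Aggregate $F(w_{t-1})$ and $\nabla F(w_{t-1})$, and form
> $$L_t(v)=F(w_{t-1})+\langle\nabla F(w_{t-1}),v-w_{t-1}\rangle+D_\phi(v,w_{t-1})-\delta\|v-w_{t-1}\|^2.$$
> 2. Find $w_t\in W$ with $L_t(w_t)\le\inf_{\bar W}L_t+\epsilon_0$.
> 3. Set $u_t=(w_{t-1}+w_t)/2$, aggregate $F(w_t)$ and $F(u_t)$, and compute
> $$c_t=F(u_t)-L_t(w_t)+\tfrac\delta8\|w_t-w_{t-1}\|^2.$$
>
> **Output:** $\hat w$, the point of least objective value among all $w_t$ and $u_t$; and $\hat u$, the midpoint $u_t$ with least $c_t$.

Up to an additive constant and the choice of norm, $L_t$ is the DINPS local objective with step parameter $1$ and proximal parameter $-2\delta$. Step 3 can share a round with the next Step 1, so $T+1$ rounds suffice.

*Clustered gradient computation.* The midpoint of two $k$-sparse vectors is $(2k-1)$-sparse if they *overlap*, meaning that their supports intersect. Using only such midpoints forces us to track many distant candidates at once. The next lemma, an instance of region growing (Awerbuch & Peleg, 1990), makes this affordable.

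**Lemma 1.** *Every set $\mathcal C\subseteq\mathbb R^p$ can be partitioned into at most $p+1$ clusters, each containing a center $o_l$, such that:*

1. *Each vector is joined to its center by a chain of at most $h$ overlaps within $\mathcal C$.*
2. *If $S_l$ is the union of the supports in cluster $l$, then $\sum_l|S_l|\le2p$.*

*Proof.* See Appendix A.1. □

> **Algorithm 2: Clustered Newton pursuit**
>
> **Input:** a set $\mathcal C_0$ of $k$-sparse vectors, of diameter at most $\Delta_0$, that contains a solution of (1).
>
> **For** $t=1,\dots,T$:
>
> 1. Cluster $\mathcal C_{t-1}$ by Lemma 1. For each cluster, aggregate $F(o_l)$ and the entries of $\nabla F(o_l)$ indexed by $S_l$.
> 2. For $v$ in cluster $l$, let $\hat F_t(v)=F(o_l)+\langle\nabla F(o_l),v-o_l\rangle+D_\phi(v,o_l)$.
> 3. Set $\eta_t=\delta h^2\Delta_{t-1}^2$, $\Delta_t^2=32\eta_t/\mu$, and
> $$\mathcal C_t=\{v\in\mathcal C_{t-1}:\hat F_t(v)\le\inf\hat F_t+2\eta_t\}.$$
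> 4. If two overlapping members of $\mathcal C_t$ are more than $\Delta_t$ apart, output their midpoint and stop.
>
> **Output:** any member of $\mathcal C_T$.

Each machine returns at most $3p+1$ numbers per round and receives $O(p)$. Algorithm 2 searches over supports at the master, so its purpose is to locate the communication threshold. Algorithm 1 needs only one call to a centralized solver per round.

## 3 Analysis of Convergence

### 3.1 Preliminaries

**Definition 1** (Restricted regularity). *The pair $(F,\phi)$ is $(\mu,\delta)$-regular on $W$ if, for all $v,w\in W$,*

$$F\Big(\frac{v+w}2\Big)\le\frac{F(v)+F(w)}2-\frac\mu8\|v-w\|^2,\tag{2}$$

$$|D_F(v,w)-D_\phi(v,w)|\le\frac\delta2\|v-w\|^2.\tag{3}$$

Both conditions hold if, along every segment $s\mapsto w+s(v-w)$ with endpoints in $W$, the second derivative of $F$ is at least $\mu\|v-w\|^2$ and differs from that of $\phi$ by at most $\delta\|v-w\|^2$. For the Euclidean norm these are restricted strong convexity and restricted Hessian similarity. The freedom to choose the seminorm will remove the condition number.

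### 3.2 Results for general objective functions

**Theorem 1.** *Let $W$ be any set on which $(F,\phi)$ is $(\mu,\delta)$-regular, with $\delta\le\mu/26$. Put $\theta=12\delta/\mu$, $\bar F=\min_{\bar W}F$ and $G=\max\{F(w_0)-\bar F,0\}$. Then Algorithm 1 satisfies*

$$F(\hat w)\le\bar F+\theta^TG+\epsilon_0.\tag{4}$$

*If $\bar W=W$, then for every $v\in W$,*

$$F(\hat u)+\frac\delta4\|\hat u-v\|^2\le F(v)+\theta^{T-1}G+2\epsilon_0.\tag{5}$$

*Proof.* See Appendix A.2. □

The comparison in (4) is with the global optimum, from any starting point and whatever the gradient at the optimum. In particular, any local solver that competes with $\bar k$-sparse vectors using $k$ entries yields a distributed solver using $2k$ entries.

**Theorem 2.** *Let $(F,\phi)$ be $(\mu,\delta)$-regular on $\mathcal C_0$. Then Algorithm 2 outputs a $(2k-1)$-sparse vector $\hat w$ with*

$$F(\hat w)\le F^*+\Big(\frac{32\delta h^2}\mu\Big)^T\frac{\mu\Delta_0^2}8.$$

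*This remains true if each $\hat F_t$ is perturbed by at most $\eta_t/2$.*

*Proof.* See Appendix A.3. □

### 3.3 Results for least squares

Let $\mathcal S(W)\subseteq\mathbb R^{p+1}$ be the union of the subspaces $\operatorname{span}\{w_1,w_2,w_3\}\times\mathbb R$ over $w_1,w_2,w_3\in W$. Let $V\ge1$ bound the VC dimension of the halfspaces $\{z:\langle\omega,z\rangle>0\}$ with $\omega\in\mathcal S(W)$.

**Lemma 2.** *Let $z_1,\dots,z_n$ be i.i.d. centered Gaussian vectors with any covariance $\Gamma$, and let $n\ge V$. There is an absolute constant $C_0$ such that, with probability at least $0.99$,*

$$\Big|\frac1n\sum_i\langle\omega,z_i\rangle^2-\omega^\top\Gamma\omega\Big|\le C_0\sqrt{V/n}\;\omega^\top\Gamma\omega\qquad\text{for all }\omega\in\mathcal S(W).$$

*One may take $V=Ck\log p$ for sparsity $k$ and $V=Crd$ for rank $r$.*

*Proof.* See Appendix A.4. □

We use these values of $V$ for the two examples. We also fix $\bar W=W$, $\epsilon_0=0$, $\phi=F_1$, $\mu=1-\delta$ and

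$$\|v\|^2=\frac1n\sum_i\langle x_{1i},v\rangle^2,\qquad w_0\in\arg\min_WF_1,$$

$$\mathcal C_0=\{v\in W:\|v-w_0\|^2\le9F_1(w_0)\},\qquad\Delta_0^2=36F_1(w_0).$$

**Corollary 1.** *Let the samples $(x,y)$ be i.i.d. centered Gaussian with any joint covariance, and let $8C_0\sqrt{V/n}\le\delta\le1/27$. With probability at least $0.98$:*

*(a) Algorithm 1 gives $F(\hat w)\le\big(1+(13\delta)^{T+1}\big)F^*$.*

*(b) For $\ell_0$-ERM, Algorithm 2 gives $F(\hat w)\le\big(1+5(34\delta h^2)^T\big)F^*$.*

*(c) With $\delta=1/27$ and $T=\lceil\log_2(N/V)\rceil+1$, Algorithm 1 gives $R(\hat u)\le(1+CV/N)R^*$.*

*Proof.* See Appendix A.5. □

Thus $n\ge Ck\log p$ gives linear convergence with $2k$ features, and $n\ge Ck\log^5p$ gives it with $2k-1$. Part (c) is an oracle inequality with leading constant one and remainder of order $k\log p/N$. It assumes neither restricted eigenvalues nor a sparse regression function.

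**Arbitrary data.** Parts (a) and (b) extend to any data set, partitioned in any way, after one extra round. Machine $j$ multiplies its data matrix $[X_j,y_j]$ by an $n'\times n$ matrix of independent $\mathcal N(0,1/N)$ entries and sends the result. The sum has i.i.d. Gaussian rows whose covariance is the empirical second-moment matrix. By Lemma 2 these rows can replace the master's sample, with $n'=O(V/\delta^2)$.

For any sparse least-squares instance, $O(kp\log p+p\log(1/\epsilon))$ numbers per machine therefore suffice with $2k$ features.

**Implications for sparse bilinear regression.** Liu et al. (2019) also consider the predictor $w_1^\top Xw_2$ with $\|w_i\|_0\le k_i$, for which their theory gives approximate stationarity. This is problem (1) over sparse rank-one matrices, with $V=O((k_1+k_2)\log p)$ by Appendix A.4. Given exact local solves, Corollary 1 matches the global optimum with an average of two such predictors.

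## 4 Analysis of Communication Lower Bounds

In a *$B$-bit protocol*, the data of machine 1 and a random seed are public. The other machines write at most $B$ bits in total on a public board. Each bit may depend on the writer's data, its private coins and all public information. The public information determines who writes next, when to stop, and the output. Messages from the master are therefore free, and the number of rounds is unrestricted.

### 4.1 Preliminaries

Both lower bounds reduce from the following *hidden pair problem*. A sample $\xi$ has $b$ blocks, each with $q$ left and $q$ right coordinates. Let $J$ be the set of the $bq^2$ left-right pairs that lie in a common block. Under $P_0$, all coordinates are independent standard normal. Under $P_a$, for $a\in J$, the pair $a$ instead has precision matrix $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$, where $\rho>0$. Each machine receives $n$ independent samples.

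**Lemma 3.** *Let $\tau=\log(2m|J|)$, $n\ge\tau$ and $\rho^2n\tau\le c$. Suppose a $B$-bit protocol outputs a list of at most $|J|/10$ pairs that contains $a$ with probability at least $1/2$ under every $P_a$. Then*

$$B\ge\frac{c|J|}{\rho^2(n+q)}.$$

*Proof.* See Appendix B.1. □

For sparsity we also need many $k$-sparse vectors that cannot be usefully mixed within $2k-2$ coordinates. Let $\mathbb G$ be a finite abelian group with subgroups $K_1,\dots,K_k$, any two or three of which have a direct sum. The *features of class $t$* are the cosets of $K_t$. For $a\in\mathbb G$, let $\mathbf 1_a$ indicate the $k$ features that contain $a$.

For a vector $u$ indexed by features, let $u_t(P)$ be the sum of its entries over the class-$t$ features contained in $P$. Let $\Phi u$ list the following numbers:

- $u_t(\mathbb G)-u_1(\mathbb G)$ for every $t$;
- $u_s(P)-u_t(P)$ for every $s<t$ and every coset $P$ of $K_s+K_t$.

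Then $\Phi\mathbf 1_a=0$ for all $a$.

**Lemma 4.** *If $\|u\|_0\le2k-2$, $u_1(\mathbb G)=1$ and $\|\Phi u\|_\infty\le\eta\le1/4$, then $\|u-\mathbf 1_a\|_\infty\le4\eta$ for some $a\in\mathbb G$.*

*Proof.* See Appendix B.2. □

### 4.2 Results for sparsity and rank constraints

In the next two theorems, assume $n\ge3\log(mp)$ and $0<\epsilon\le c/\sqrt{n\log(mp)}$. The protocol is required to achieve $R(\hat w)\le(1+\epsilon)R^*$ with probability at least $1/2$ under every centered Gaussian law of $(x,y)$ whose covariance eigenvalues lie in $[(\epsilon/p)^C,(p/\epsilon)^C]$.

**Theorem 3.** *Let $W$ be the $k$-sparse vectors, with $k\ge2$ and $p\ge24k^3$. If the output is $(2k-2)$-sparse, then*

$$B\ge\frac c{\epsilon^2}\min\Big\{p,\frac{(p/k)^{3/2}}n\Big\}.$$

**Theorem 4.** *Let $W$ be the $d\times d$ matrices of rank at most $r$, with $d\ge64r$. If the output has rank at most $2r-1$, then*

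$$B\ge\frac c{\epsilon^2}\min\Big\{\frac p{r^2},\frac{p^2}{r^4n}\Big\}.$$

*Proof.* See Appendices B.3 and B.4. □

Combining the upper and lower bounds gives our main result for problem (1).

**Corollary 2** (Exact thresholds). *Let $m\ge CV\log(mp)$, $n\ge3\log(mp)$ and $1/N\le\epsilon\le\sqrt{V/N}$. Consider least-squares protocols that achieve $F(\hat w)\le(1+\epsilon)F^*$ with probability at least $2/3$ under every centered Gaussian law with covariance eigenvalues in $[(pN)^{-C},(pN)^C]$.*

*(a) Let $k\ge2$, $p\ge24k^3$ and $n\ge Ck\log^5p$. Output sparsity $2k-1$ is achievable with $O(p\log^2(pN))$ bits per machine. Output sparsity $2k-2$ requires*

$$\frac Bm\ge\frac{c\min\{np,\,(p/k)^{3/2}\}}{k\log p}.$$

*(b) Let $d\ge64r$ and $n\ge Crd$. Output rank $2r$ is achievable with $O(p\log^2(pN))$ bits per machine. Output rank $2r-1$ requires*

$$\frac Bm\ge\frac{c\min\{np/r^2,\,p^2/r^4\}}{rd}.$$

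*Proof.* See Appendix B.5. □

For fixed $k$ and $n\le\sqrt p$, a protocol with $2k-2$ features can thus save only logarithmic factors over sending all the raw data.

**Remark 1.** Theorem 3 is tight up to logarithms when $n\le\sqrt{p/k^3}$ and $\epsilon\le1/k$, provided enough samples exist. Send $O(k\log p/\epsilon)$ samples to the master. For each pair $I\subseteq[p]$, it applies Corollary 1(c) locally to $\{w:|\operatorname{supp}(w)\cup I|\le k\}$ and obtains a $(2k-2)$-sparse vector. One of these sets contains the population optimum. A further $O(\log p/\epsilon^2)$ samples select among the resulting vectors, by $\chi^2$ concentration and a union bound. The total is $O(p\log p/\epsilon^2)$ numbers.

## 5 Other Related Work

**Aggregation.** Combining two members of a non-convex class is known to give fast statistical rates (Audibert, 2007; Gaïffas & Lecué, 2011). Kanade et al. (2024) analyze a midpoint estimator. Inequality (5) is an offset condition in the sense of Liang et al. (2015), and Corollary 1(c) follows their reasoning. Those estimators minimize the full empirical risk over the class. We use the midpoint to compensate for a master that cannot do so.

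**Communication lower bounds.** Dagan & Shamir (2018), building on Braverman et al. (2016), proved that finding a correlated Gaussian pair takes $\tilde\Omega(p^2/(n\rho^2))$ bits when $n\ge Cp^6$. They left the precise range of parameters open. With a slightly different normalization of the pair, Lemma 3 gives $\Omega(\min\{p,p^2/n\}/\rho^2)$ down to logarithmic $n$. Bounding information through sub-Gaussian likelihood ratios or scores follows Barnes et al. (2020) and Acharya et al. (2020). The counting step in Lemma 4 resembles the study of point sets with equal projections (Matoušek et al., 2008).

**Relaxed outputs and high precision.** Price & Woodruff (2011) showed that relaxing the output sparsity improves sparse recovery from $1/\epsilon^2$ to $1/\epsilon$. Kane et al. (2019) separated proper from improper distributed classification. Ghadiri et al. (2024) study high-precision distributed convex optimization. Yang & Li (2023) analyze iterative sketching with non-convex regularizers whose curvature is dominated by a full-rank design.

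## 6 Conclusion

Distributed Newton-type methods can match the global optimum under any non-convex constraint if they may average two feasible models. For rank constraints this relaxation is exactly what is needed. For sparsity, exactly one further feature can be saved.

Two quantitative questions remain. We have not determined the exact cost below the threshold for all $n$, $k$ and $r$. We also do not know whether $n=O(k\log p)$ local samples suffice at sparsity $2k-1$.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

The zero vector, if present, forms its own cluster. Pick a remaining vector $o$ and put $B_0=\operatorname{supp}(o)$. Let $B_{i+1}\supseteq B_i$ be the union of the supports of the remaining vectors that meet $B_i$. Stop at the first $i$ with $|B_{i+1}|\le2|B_i|$. Since $2^i\le|B_i|\le p$, we have $i+1\le h$.

Make the remaining vectors that meet $B_i$ a cluster with center $o$. Each is joined to $o$ by at most $i+1$ overlaps, and their supports have union $B_{i+1}$. Remove the cluster and repeat.

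All later vectors avoid $B_i$, so the sets $B_i$ at which we stop are non-empty and pairwise disjoint. There are at most $p$ of them, and $\sum_l|S_l|\le2p$. □

### A.2 Proof of Theorem 1

By (3), every $v\in W$ satisfies

$$\frac\delta2\|v-w_{t-1}\|^2\le F(v)-L_t(v)\le\frac{3\delta}2\|v-w_{t-1}\|^2.\tag{6}$$

Put $s_t=\|w_t-w_{t-1}\|$ and $e_t=F(w_t)-\bar F-\epsilon_0$.

*The certificate.* For $v\in\bar W$, Step 2 and (6) give
$$F(v)\ge L_t(w_t)-\epsilon_0+\frac\delta2\|v-w_{t-1}\|^2.$$
Also $\|u_t-v\|^2\le2\|v-w_{t-1}\|^2+s_t^2/2$. Hence

$$F(u_t)+\frac\delta4\|u_t-v\|^2\le F(v)+c_t+\epsilon_0.\tag{7}$$

If some $c_t\le0$, then (7) proves both claims.

*The contraction.* Suppose that all $c_t>0$. Since $L_t(w_t)\le\bar F+\epsilon_0$, (6) gives

$$e_t\le F(w_t)-L_t(w_t)\le\frac{3\delta}2s_t^2.\tag{8}$$

Combining (2), (8) and $13\delta\le\mu/2$, we get

$$0<c_t\le\frac{e_{t-1}-e_t}2-\frac{\mu-13\delta}8s_t^2\le\frac{e_{t-1}-e_t}2-\frac\mu{16}s_t^2.\tag{9}$$

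Thus $s_t^2\le8(e_{t-1}-e_t)/\mu$, and (8) yields $e_t\le\theta(e_{t-1}-e_t)$. By induction $e_t\le\theta^tG$, which proves (4).

If $\bar W=W$, then $e_T\ge-\epsilon_0$, so (9) gives $c_T\le(\theta^{T-1}G+\epsilon_0)/2$. Inequality (7) at the index of least $c_t$ proves (5). □

### A.3 Proof of Theorem 2

Let $w^*\in\mathcal C_0$ solve (1). We show by induction that, until the algorithm stops, $w^*\in\mathcal C_t$ and overlapping members of $\mathcal C_t$ are at most $\Delta_t$ apart. This holds for $t=0$.

Assume it holds for $t-1$. By Lemma 1, every candidate is within $h\Delta_{t-1}$ of its center. By (3), $|\hat F_t-F|\le\eta_t/2$ on $\mathcal C_{t-1}$. With the permitted perturbation, the error is at most $\eta_t$.

It follows that $\hat F_t(w^*)\le F^*+\eta_t$ and $\inf\hat F_t\ge F^*-\eta_t$, so $w^*\in\mathcal C_t$. Moreover, every $v\in\mathcal C_t$ has

$$F(v)\le\hat F_t(w^*)+3\eta_t\le F^*+4\eta_t=F^*+\frac\mu8\Delta_t^2.\tag{10}$$

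If Step 4 finds a pair, its midpoint is $(2k-1)$-sparse, and its value is at most $F^*$ by (2) and (10). Otherwise the induction continues. After $T$ steps, apply (10) with $\Delta_T^2=(32\delta h^2/\mu)^T\Delta_0^2$. □

### A.4 Proof of Lemma 2

Write $z_i=\Gamma^{1/2}g_i$ with $g_i$ standard normal. Directions with $\Gamma^{1/2}\omega=0$ are trivial. Let $\mathcal K$ consist of the other vectors $\Gamma^{1/2}\omega$, normalized to unit length.

The halfspaces with normals in $\mathcal K$ have VC dimension at most $V$. Two of them, with normals $a,a'$, differ on a set of Gaussian measure $\angle(a,a')/\pi\ge\|a-a'\|_2/\pi$. The covering bound for VC classes therefore gives $\mathcal K$ a Euclidean $s$-net of size $(C/s)^{CV}$ for $0<s<1$.

Dudley's inequality now gives $\mathbb E\sup_{a\in\mathcal K}|\langle a,g_1\rangle|\le C\sqrt V$. The matrix deviation inequality then gives

$$\mathbb E\sup_{a\in\mathcal K}\Big|\Big(\sum_i\langle a,g_i\rangle^2\Big)^{1/2}-\sqrt n\Big|\le C\sqrt V.$$

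These three tools are Theorems 8.3.18, 8.1.3 and 9.1.1 of Vershynin (2018). Markov's inequality and $n\ge V$ prove the first claim.

Suppose $\mathcal S(W)$ is covered by $E$ images of $\mathbb R^\nu$ under polynomial maps of degree at most two. By Warren's bound (see Goldberg & Jerrum, 1995), its halfspaces realize at most $E(Cv/\nu)^\nu$ patterns on $v\ge\nu$ points. Their VC dimension is thus $O(\nu+\log E)$. The three examples are:

- sparsity: $\nu=3k+1$ and $E\le p^{3k}$;
- rank: $\nu=6rd+1$ and $E=1$;
- sparse bilinear predictors: $\nu=3(k_1+k_2)+1$ and $E\le p^{3(k_1+k_2)}$. □

### A.5 Proof of Corollary 1

For $\omega\in\mathbb R^{p+1}$, let $\|\omega\|_n^2$, $\|\omega\|_N^2$ and $\|\omega\|_\Gamma^2$ be the mean of $\langle\omega,(x,y)\rangle^2$ over the master's sample, the full sample and the population. Apply Lemma 2 to both samples. With probability at least $0.98$ both conclusions hold, and then

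$$\big|\|\omega\|_N^2-\|\omega\|_n^2\big|\le\delta\|\omega\|_n^2\quad\text{on }\mathcal S(W).\tag{11}$$

We have $D_F(v,w)=\frac12\|(v-w,0)\|_N^2$ and $D_\phi(v,w)=\frac12\|v-w\|^2$. The midpoint gap of $F$ is $D_F(v,w)/4$. So (11) gives $(1-\delta,\delta)$-regularity. Taking $\omega=(w,-1)$ also gives $|F-F_1|\le\delta F_1$ on $W$.

*(a)* We get $F(w_0)\le\frac{1+\delta}{1-\delta}F^*$, so $G\le3\delta F^*$. Apply (4) with $\theta\le13\delta$.

*(b)* A minimizer $w^*$ of $F$ over $W$ has $F_1(w^*)\le\frac{1+\delta}{1-\delta}F_1(w_0)$. Hence

$$\|w^*-w_0\|\le\sqrt{2F_1(w^*)}+\sqrt{2F_1(w_0)}\le3\sqrt{F_1(w_0)},$$

so $w^*\in\mathcal C_0$. Also $\mu\Delta_0^2/8=4.5(1-\delta)F_1(w_0)\le4.5F^*$. Apply Theorem 2, using $32/\mu\le34$.

*(c)* Let $v$ minimize $R$ over $W$. Put $\omega=(\hat u-v,0)$, $\omega'=(v,-1)$ and $\delta_N=C_0\sqrt{V/N}\le1/216$. Then

$$R(\hat u)-R(v)=\langle\omega,\omega'\rangle_\Gamma+\tfrac12\|\omega\|_\Gamma^2,$$

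and the same identity holds for $F$ with the empirical inner product.

Both vectors lie in one subspace contained in $\mathcal S(W)$. By polarization, their empirical and population inner products differ by at most $\delta_N\|\omega\|_\Gamma\|\omega'\|_\Gamma$. Now use (5), $\theta<1/2$ and $\|\hat u-v\|^2\ge\frac12\|\omega\|_\Gamma^2$:

$$R(\hat u)-R^*\le-\Big(\frac1{216}-\frac{\delta_N}2\Big)\|\omega\|_\Gamma^2+\delta_N\sqrt{2R^*}\,\|\omega\|_\Gamma+\frac VNG\le216\delta_N^2R^*+\frac VNG.$$

Finally, $G\le F^*\le F(v)\le2R^*$. □

## Appendix B: Proofs of the Lower Bounds

We take $c$ small enough that $\rho\le1/100$ throughout. If a vector $u$ has entries $\alpha,\alpha'$ on the hidden pair, then under $P_a$,

$$\operatorname{Var}\langle\xi,u\rangle=\|u\|_2^2+\frac{\rho^2(\alpha^2+\alpha'^2)-2\rho\alpha\alpha'}{1-\rho^2}\ge\|u\|_2^2-3\rho|\alpha\alpha'|.\tag{12}$$

When $\alpha=\alpha'$, the variance equals $\|u\|_2^2-2\alpha^2\rho/(1+\rho)$.

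### B.1 Proof of Lemma 3

We may assume $|J|\ge10$, since otherwise the list is empty. The data $Z$ of one machine consist of $n\times q$ matrices $U_l,U_l'$ for $l\le b$. For $a=(l,i,i')$, the likelihood ratio against $P_0$ is

$$\Lambda_a(Z)=(1-\rho^2)^{n/2}\exp\big(-\rho\,(U_l^\top U_l')_{ii'}\big).$$

*Step 1: the likelihood ratios are jointly Lipschitz on typical data.* Let $\mathcal G$ be the set of data for which:

- all $U_l,U_l'$ have operator norm at most $K=C\sqrt{n+q}$;
- all entries of all $U_l^\top U_l'$ have magnitude at most $C\sqrt{n\tau}$.

Under $P_0$ or any $P_a$, each of the matrices has independent Gaussian entries of variance at most $2$. Each entry of $U_l^\top U_l'$ is a sum of $n$ independent sub-exponential terms, with mean of magnitude at most $2n\rho\le\sqrt{n\tau}$. We apply the Gaussian operator norm bound, Bernstein's inequality and a union bound, using $n\ge\tau$. For large $C$, the complement of $\mathcal G$ has probability at most $1/(1000m)$ under each of these laws.

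For small $c$, we have $|\log\Lambda_a|\le0.1$ on $\mathcal G$. For two points $Z,\tilde Z\in\mathcal G$,

$$\|U_l^\top U_l'-\tilde U_l^\top\tilde U_l'\|_2\le K\big(\|U_l-\tilde U_l\|_2+\|U_l'-\tilde U_l'\|_2\big).$$

So $Z\mapsto(\Lambda_a(Z))_{a\in J}$ is $2\rho K$-Lipschitz on $\mathcal G$ in Euclidean norms. Extend it to all $Z$ by Kirszbraun's theorem, and clip each coordinate to $[0,2]$. The resulting map $\psi$ is $2\rho K$-Lipschitz and equals $\Lambda$ on $\mathcal G$.

*Step 2: the board says little about an average pair.* Work under $P_0$, and let $\Pi$ be all the public information. Given the seed and the data of machine 1, the probability of any board content is a product of functions of the individual inputs. Hence $Z_2,\dots,Z_m$ remain independent given $\Pi$.

For $j\ge2$, define
$$X_j=\mathbb E_0[\psi(Z_j)\mid\Pi]-\mathbb E_0\psi(Z_j)\in\mathbb R^J.$$
Gaussian concentration gives $\log\mathbb E_0e^{\langle e,\psi-\mathbb E_0\psi\rangle}\le2\rho^2K^2\|e\|_2^2$ for every vector $e$. The Donsker–Varadhan inequality, optimized over $e$ for each value of $\Pi$, then gives
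$$\mathbb E_0\|X_j\|_2^2\le8\rho^2K^2I(Z_j;\Pi).$$

The inputs are independent, so $\sum_{j\ge2}I(Z_j;\Pi)\le I(Z_2,\dots,Z_m;\Pi)\le B$. With $v_a=\sum_{j\ge2}\mathbb E_0X_{j,a}^2$, we obtain

$$\sum_av_a\le8\rho^2K^2B.\tag{13}$$

For $j\ne j'$, conditional independence gives $\mathbb E_0X_{j,a}X_{j',a}=\operatorname{Cov}_0(\psi_a(Z_j),\psi_a(Z_{j'}))=0$. Therefore $\mathbb E_0(\sum_jX_{j,a})^2=v_a$.

*Step 3: change of measure.* By conditional independence, the likelihood ratio of $\Pi$ under $P_a$ is

$$\Lambda_a(Z_1)\prod_{j\ge2}\mathbb E_0[\Lambda_a(Z_j)\mid\Pi].$$

We have $\Lambda_a\ge\psi_a-2\cdot1_{\mathcal G^c}$ and $\mathbb E_0\psi_a\ge P_a(\mathcal G)$. So the $j$th factor is at least $1+X_{j,a}-Y_j$, where

$$Y_j=2P_0(Z_j\notin\mathcal G\mid\Pi)+\frac1{1000m},\qquad\sum_j\mathbb E_0Y_j\le0.003.$$

Consider the event

$$Z_1\in\mathcal G,\qquad\Big|\sum_jX_{j,a}\Big|\le0.1,\qquad\sum_jX_{j,a}^2\le0.01,\qquad\sum_jY_j\le0.1.$$

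By Markov's inequality, its $P_0$-probability is at least $0.969-200v_a$. On this event we use $\log(1+s)\ge s-s^2$ for $|s|\le0.2$. The likelihood ratio is then at least $e^{-0.1-0.2-0.04}>0.7$. Consequently,

$$\tfrac12\ge P_a(a\notin\text{list})\ge0.7\big(0.969-200v_a-P_0(a\in\text{list})\big).$$

The average of $P_0(a\in\text{list})$ over $a$ is at most $0.1$. So the average of $v_a$ is at least $1/2000$, and (13) completes the proof. □

### B.2 Proof of Lemma 4

Every class has total weight at least $3/4$, so it meets the support of $u$. Let $I$ be the set of classes with exactly one non-zero entry, and let $z=|I|$. From $z+2(k-z)\le2k-2$ we get $z\ge2$.

*The lone features share a point.* For $s\in I$, let $\ell_s$ be the lone feature. Its weight is within $\eta$ of $1$. For distinct $s,t\in I$, the features $\ell_s,\ell_t$ lie in one coset of $K_s+K_t$, since otherwise some entry of $\Phi u$ has magnitude at least $3/4$. They therefore meet in a unique point $a_{st}$.

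For distinct $i,s,t\in I$, the differences $a_{is}-a_{st}$, $a_{st}-a_{ti}$ and $a_{ti}-a_{is}$ lie in $K_s$, $K_t$ and $K_i$, and they sum to zero. The sum of these subgroups is direct, so all three vanish. Thus all $\ell_s$ contain a common point $a$.

Put $\nu=u-\mathbf 1_a$. In each class of $I$, it has at most one non-zero entry, of magnitude at most $\eta$.

*The other classes follow that point.* Fix $t\notin I$. In class $t$, the vector $u$ has at most $2k-2-z-2(k-z-1)=z$ non-zero entries. So $\nu$ has at most $z+1$. Since $\Phi\nu=\Phi u$,

$$|\nu_t(P)|\le2\eta\quad\text{for every }s\in I\text{ and every coset }P\text{ of }K_s+K_t.\tag{14}$$

Suppose that $\nu$ has magnitude above $4\eta$ at a class-$t$ feature $\ell$. By directness, the $z$ cosets $P_s=\ell+K_s$, $s\in I$, meet pairwise only in $\ell$. By (14), each contains another class-$t$ feature $\ell_s'$ in the support of $\nu$.

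Together with $\ell$, these $z$ features exhaust the class-$t$ support. By (14) again, each $\ell_s'$ has weight of magnitude above $2\eta$, with sign opposite to that of $\ell$.

Take distinct $s,s'\in I$. The coset $\ell_s'+K_{s'}$ does not contain $\ell$: otherwise it would equal $P_{s'}$, giving $\ell_s'\subseteq P_s\cap P_{s'}=\ell$. So all non-zero class-$t$ weights in this coset have the same sign, and their sum exceeds $2\eta$ in magnitude. This contradicts (14). □

### B.3 Proof of Theorem 3

*The features.* Let $k'$ be the power of two in $[k,2k)$. Let $Q$ be the largest power of two with $3k'Q^2\le p$. Then $Q\ge\max\{k',4\}$ and $k'Q^2>p/12$. Put $q=Q/k'$.

Take $\mathbb G=\mathbb F_Q^3$ and $e_t=(1,\beta_t,\beta_t^2)$ for distinct $\beta_1,\dots,\beta_k\in\mathbb F_Q$. Any two or three of these vectors are linearly independent. Let $H$ be an additive subgroup of $\mathbb F_Q$ of order $q$, and set

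$$K_1=He_1,\qquad K_2=He_2,\qquad K_t=\mathbb F_Qe_t\quad(t\ge3).$$

There are $(2k'+k-2)Q^2\le p$ features. Each coset of $K_1+K_2$ contains $q$ features of class 1 and $q$ of class 2, and each such pair meets in exactly one point. Classes 1 and 2 therefore carry a hidden pair problem with $J=\mathbb G$.

*The distribution.* Put $\rho=10\epsilon$ and $M=400/\rho$. Let $y$ and the vector $\zeta$ be standard normal. Let $\xi$ follow $P_a$ on classes 1 and 2, with independent $\mathcal N(0,\rho^2/k)$ entries on the other classes. Take $y,\zeta,\xi$ independent, and set

$$x=y\,\mathbf 1_{\text{class }1}+\xi+M\Phi^\top\zeta.$$

Any unused coordinates of $x$ are independent standard normal. Deleting the weights on them lowers both risk and sparsity, so we ignore them. The covariance of $(x,y)$ and its inverse have norms polynomial in $p/\epsilon$.

A machine can generate these samples from hidden pair samples and its own coins, which are public for machine 1. The risk is

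$$2R(u)=(1-u_1(\mathbb G))^2+\operatorname{Var}\langle\xi,u\rangle+M^2\|\Phi u\|_2^2.$$

At the $k$-sparse vector $\mathbf 1_a/3$, (12) gives

$$2R^*\le\frac23-\frac{2\rho}{9(1+\rho)}+\frac{\rho^2}9\le\frac23-\frac\rho5.$$

A successful output $u$ therefore has $2R(u)\le2/3-\rho/10$.

*Decoding.* For such an output, $\lambda=u_1(\mathbb G)$ lies in $(1/6,11/6)$, and $\|\Phi u\|_\infty\le1/M$. Lemma 4, applied to $u/\lambda$, gives a point $a'$ with $\|u-\lambda\mathbf 1_{a'}\|_\infty\le4/M$. This point is determined by the entries of $u$ above $1/12$.

Suppose $a'\ne a$. One of the two hidden features then misses $a'$, so $|\alpha\alpha'|\le8/M$. Applying (12) on classes 1 and 2,

$$2R(u)\ge(1-\lambda)^2+2\Big(\lambda-\frac4M\Big)^2-\frac{24\rho}M\ge\frac23-\frac{33}M>\frac23-\frac\rho{10}.$$

This is a contradiction, so the output identifies $a$.

We have $10\le|J|=Q^3\le p^2$, so Lemma 3 applies with a list of size one. It gives $B\ge cQ^3/(\rho^2(n+q))$. Finally, $Q^3/q>p/12$ and $Q^2>p/(24k)$. □

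### B.4 Proof of Theorem 4

Put $d'=2\lfloor d/(2r)\rfloor$, $q=(d'/2)^2$, $\rho=33\epsilon$ and $M=200\sqrt{d'}/\rho$. Then $q\ge\max\{1024,\,p/(16r^2)\}$.

*The distribution.* Consider the subspace of matrices $A\otimes I_r$ with $A\in\mathbb R^{d'\times d'}$, padded with zeros to size $d\times d$. Decompose any $w$ orthogonally as $A\otimes I_r+w^\perp$.

Let $\xi$ be a $d'\times d'$ matrix whose two diagonal blocks of size $d'/2$ hold the left and right coordinates of a hidden pair sample with $b=1$. Its other entries, the response $y$, and the entries of a $d\times d$ matrix $\zeta$ are independent standard normal. Define $x$ by

$$\langle x,w\rangle=y\operatorname{tr}A+\langle\xi,A\rangle+M\langle\zeta,w^\perp\rangle.$$

The covariance of $(x,y)$ and its inverse again have norms polynomial in $p/\epsilon$. The risk is

$$2R(w)=(1-\operatorname{tr}A)^2+\operatorname{Var}\langle\xi,A\rangle+M^2\|w^\perp\|_2^2.$$

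The two hidden entries involve at most four row and column indices. Let $v$ be the unit vector that is constant on these indices and zero elsewhere, and take $A=vv^\top/2$. Then $A\otimes I_r$ has rank $r$, and $\alpha=\alpha'\ge1/8$. By (12), $2R^*\le1/2-\rho/33$.

*Decoding.* A successful output $w$ has $2R(w)\le1/2-\rho/66$. In particular, $\|w^\perp\|_2\le1/M$ and $\|A\|_2\le1$.

Every singular value $\sigma_i(A)$ occurs $r$ times in $A\otimes I_r$. Since $w$ has rank at most $2r-1$, the Eckart–Young theorem gives $\sum_{i\ge2}\sigma_i(A)^2\le\|w^\perp\|_2^2$. Hence

$$\operatorname{tr}A\le\sum_i\sigma_i(A)\le\|A\|_2+\frac\rho{200},$$

and so

$$(1-\operatorname{tr}A)^2+\|A\|_2^2\ge\tfrac12\big(1-\operatorname{tr}A+\|A\|_2\big)^2\ge\frac12-\frac\rho{200}.$$

By (12), $3|\alpha\alpha'|\ge1/66-1/200$, so $|\alpha\alpha'|\ge1/300$.

List all pairs in $J$ whose entries in $A$ have a product of magnitude at least $1/300$; if $\|A\|_2>1$, use the empty list. The squared products sum to at most $1$, so the list has at most $300^2\le q^2/10$ members. It contains $a$ whenever the protocol succeeds. Lemma 3 gives $B\ge cq^2/(\rho^2(n+q))$, as required. □

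### B.5 Proof of Corollary 2

*Lower bounds.* The output is a sum of two members of $W$, so $(\hat w,-1)\in\mathcal S(W)$. Apply Lemma 2 to all $N$ samples. With probability at least $2/3-0.01$, the protocol achieves $R(\hat w)\le(1+\epsilon')R^*$, where $\epsilon'=C\sqrt{V/N}$.

The condition on $m$ gives $\epsilon'\le c/\sqrt{n\log(mp)}$. Apply Theorem 3 or 4 with $\epsilon'$ and divide by $m$.

*Upper bounds.* For sparsity, run Algorithm 2 with $\delta=1/(68h^2)$. For rank, run Algorithm 1 with $\delta=1/27$ and with $W,\bar W$ replaced by $\mathcal C_0$. This set contains a minimizer by the argument in Appendix A.5(b). In both cases $T=O(\log N)$ rounds give relative error $\epsilon/2$. It remains to round the messages.

On the event of Corollary 1, the seminorms $\|\cdot\|_n$ and $\|\cdot\|_N$ are within a factor $\operatorname{poly}(pN)$ of the Euclidean norm on $\mathcal S(W)$. This set contains all coordinate vectors and all $(w,-1)$ with $w\in W$. Consequently:

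- the data entries and the points of $\mathcal C_0$ are polynomially bounded;
- $F^*$ and all $\eta_t$ with $t\le T$ are at least $1/\operatorname{poly}(pN)$;
- every $F_j$ and $\nabla F_j$ is polynomially bounded and polynomially Lipschitz near the convex hull of $\mathcal C_0$.

Round every transmitted number to $O(\log(pN))$ bits. This changes $L_t$, $\hat F_t$ and the reported values of $F$ by at most an inverse polynomial $\epsilon_1$ of our choice.

Theorem 2 tolerates this error once $\epsilon_1\le\min_t\eta_t/2$. In Algorithm 1 it amounts to taking $\epsilon_0=2\epsilon_1$, with a further loss of $2\epsilon_1$ in selecting $\hat w$. Choosing also $\epsilon_1\le\epsilon F^*/8$ preserves the required accuracy. Each machine exchanges $O(p\log N)$ numbers, hence $O(p\log^2(pN))$ bits. □
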